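# Optimality Certificates for Sparse Multi-Task Regression on Gaussian Designs: Polynomial-Time Algorithms and Matching Low-Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the global optimality of a sparse multi-task regression fit can be certified in polynomial time. We study the mixed-integer estimator of Behdin et al., without a ridge penalty or coefficient bound. It selects $s$ features in each of $K$ tasks and penalizes differences between the supports with weight $\delta$. Each task has $n=s^a$ observations with $1<a<2$, a range in which a single task is believed to admit no efficient certificate. The numbers of tasks and features are polynomial in $s$.

For $1+1/\ell<a<1+1/(\ell-1)$, put $K_\star=(s^2/n)^{2\ell}$. Let $h$ be the number of unshared features per task and $\sigma^2$ the noise variance. Consider independent, well-conditioned Gaussian designs with known or common covariance. Under a signal-strength condition, our polynomial-time verifier proves that the true sparsity pattern is the unique optimum once $K\gg K_\star$ and $n\gg s(h+\sigma^2/\delta)$. Both conditions are sharp up to factors $s^\varepsilon$ for low-degree polynomials, given standard Gaussian designs, regular supports and at least $Ks^2$ features. The required number of tasks is thus a discontinuous function of $a$. The same threshold governs prediction on most tasks when the $s$ relevant columns are arbitrary and the others are Gaussian noise.

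## 1 Introduction

In sparse Multi-Task Learning (MTL), we observe a design $X_k\in\mathbb R^{n\times p}$ and an outcome $y_k\in\mathbb R^n$ for each $k\in[K]$, and fit $K$ linear models with small, similar supports. Behdin, Loewinger, Kishida, Parmigiani and Mazumder (2022) express this as a mixed integer program (MIP). Their prediction bound for its optimum needs no eigenvalue condition, and it extends to any solution with a small optimality gap. A dual bound from a solver therefore carries a statistical guarantee.

In their scalability experiments, local search found the returned solution within seconds, while certifying it took minutes or did not finish. We study when certification can be fast, and whether additional tasks help.

### 1.1 Certificates for Best Subset Selection

Exact solvers for one task were developed by Bertsimas, King and Mazumder (2016), Bertsimas and Van Parys (2020) and Hazimeh, Mazumder and Saab (2022). With a sufficiently large ridge penalty, a convex relaxation can already be exact (Pilanci, Wainwright and El Ghaoui, 2015).

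Without such a penalty, a solver must exclude nearly collinear sets of features that happen to fit the outcome. This is closely related to certifying the restricted isometry property. For Gaussian matrices that property holds once $n\gtrsim s\log p$, but certifying it appears to need $n\gtrsim s^2$ (Wang, Berthet and Plan, 2016; Ding, Kunisky, Wein and Bandeira, 2021). Buhai, Ding and Tiegel (2024) and Kelner, Koehler, Meka and Rohatgi (2024) connect the same obstruction to prediction. These single-task results are the closest earlier work that we know.

### 1.2 Multi-task Learning

The familiar benefit of a common support is statistical: it removes a logarithm from the prediction error (Lounici, Pontil, van de Geer and Tsybakov, 2011). Computationally, extra tasks look like a burden, since the MIP has $pK$ binary variables. We show that they are also a resource. Polynomially many tasks lower the sample size needed for a certificate from $s^2$ to $s^a$ per task, for any fixed $a>1$.

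### 1.3 Outline of our approach and contributions

Our verifier multiplies Gram matrix entries around cycles of length $2\ell$ and averages the products over tasks. These $p^{2\ell}$ averages show that every support is well conditioned in most tasks. For the converse, we construct singular matrices whose moments of degree below $4\ell$ are Gaussian up to a negligible error. The two arguments meet at $K_\star$:

| range of $a$ | $\ell$ | $K_\star$ |
|---|---|---|
| $3/2<a<2$ | 2 | $s^{8-4a}$ |
| $4/3<a<3/2$ | 3 | $s^{12-6a}$ |
| $5/4<a<4/3$ | 4 | $s^{16-8a}$ |

For example, $K_\star$ jumps from $s^2$ to $s^3$ as $a$ falls below $3/2$.

Our contributions are the following.

**(1)** We give a verifier that is correct on every input. Under the Gaussian model and signal conditions of Section 3, it accepts the true pattern when $K\gg K_\star$ and $n\gg s(h+\sigma^2/\delta)$ (Theorem 1).

**(2)** For designs with enough pure-noise features, we prove matching low-degree lower bounds for both conditions (Theorem 2 and Corollary 1).

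**(3)** If the irrelevant columns are Gaussian noise and $K\gg K_\star$, we attain the single-task best subset prediction rate on most tasks in polynomial time. The $s$ relevant columns may be arbitrary (Theorem 3).

We borrow several ideas. Traces of powers were used for restricted isometries by Bandeira, Fickus, Mixon and Wong (2013). Proving hardness of certification by quiet planting follows Bandeira, Kunisky and Wein (2020). Hiding structure by matching moments follows Diakonikolas, Kane and Stewart (2017). Invariant tensors appear in low-degree calculations in Kunisky, Moore and Wein (2024).

## 2 Methods

**Notation:** We identify a pattern $Z=(z_1,\dots,z_K)\in\{0,1\}^{p\times K}$ with its supports $S_1,\dots,S_K$, and $\bar z$ is the mean of the $z_k$. For a symmetric matrix $G$, $G_U$ is the principal submatrix on $U$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We put $\hat\Sigma_k=X_k^\top X_k/n$.

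Throughout, $s\to\infty$ and $n=\lceil s^a\rceil$, where $a$ and the integer $\ell\ge2$ are fixed and
$$1+\frac1\ell<a<1+\frac1{\ell-1},\qquad K_\star=\Big(\frac{s^2}{n}\Big)^{2\ell}.\tag{1}$$
Both $K$ and $p\ge s$ are at most a fixed power of $s$, and $L=\log s$. Constants, including those in $\lesssim$, may depend on the fixed exponents and on a known constant $M\ge1$. "W.h.p." means with probability $1-o(1)$. Running times count real arithmetic operations.

### 2.1 The Estimator

Let $R_k(S)$ be the minimum of $\|y_k-X_k\beta\|^2/n$ over $\beta$ supported in $S$. The Zbar estimator of Behdin et al., in the form used in their Sections 3.2 and 3.3, solves
$$\mathrm{OPT}=\min_{|S_k|\le s}\Phi(Z),\qquad \Phi(Z)=\sum_{k}R_k(S_k)+\delta V(Z),\tag{2}$$
where
$$V(Z)=\sum_k\|z_k-\bar z\|^2=\frac1{2K}\sum_{k,l}|S_k\triangle S_l|.\tag{3}$$
We allow $0<\delta\le\infty$, with $\infty\cdot0=0$. The value $\delta=\infty$ gives the common support estimator.

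### 2.2 Proposed Verifier

The verifier receives the data and a candidate $\hat Z$ with $|\hat S_k|=s$ for all $k$. It uses symmetric reference matrices $\Gamma_k$ with eigenvalues in $[1/M,M]$. Put $G_k=\hat\Sigma_k-\Gamma_k$ and $\phi=1/(4M)$.

**Quantities from the candidate.** Let $S_0=\bigcap_k\hat S_k$ and $h=s-|S_0|$. Let $\hat\beta_k$ be a least squares fit on $\hat S_k$. Define
$$b=\min_{k}\min_{j\in\hat S_k}|\hat\beta_{k,j}|,\qquad R=\max_kR_k(\hat S_k),\qquad \gamma=\max_k\frac{\|X_k^\top(y_k-X_k\hat\beta_k)\|_\infty}{n}.$$

**Quantities from the designs.** For $\mathbf j\in[p]^{2\ell}$, let
$$f_{\mathbf j}(G)=G_{j_1j_2}G_{j_2j_3}\cdots G_{j_{2\ell}j_1}.$$
Let $m_{\mathbf j}(\Gamma)=\mathbb Ef_{\mathbf j}(W-\Gamma)$, where $W$ is the uncentered sample covariance of $n$ independent $N(0,\Gamma)$ vectors. Wick's formula evaluates it in polynomial time. Fix $B=B(\ell,M)$ such that $\mathbb E\|(W-\Gamma)_U\|^{2\ell}\le B(s/n)^\ell$ whenever $|U|\le2s$ and $\|\Gamma\|\le M$. Such a constant exists by (F2) in Supplement A. Define
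$$\mu=\max\Big\{n^{-1/2},\ \max_{k,i,j}|G_{k,ij}|\Big\},\qquad \eta=\max_{\mathbf j}\Big|\frac1K\sum_k\big(f_{\mathbf j}(G_k)-m_{\mathbf j}(\Gamma_k)\big)\Big|,$$
$$r=\frac{\phi^2}{36\mu^2s},\qquad \rho=\phi^{-2\ell}\Big[2B(s/n)^\ell+2\ell(2s)^{2\ell-1}\eta\Big].$$

The verifier **accepts** if all of the following hold.

- **(T1)** $b>0$, $\gamma\le\phi b/4$, and $\|G_{k,S_0}\|\le\phi$ for all $k$.
- **(T2)** $h=0$ or $\delta\le\phi b^2/8$.
- **(T3)** $r\ge16(h+R/\delta)$.
- **(T4)** $\rho s\le1/4$ and $\rho(R+2\delta h)<\phi b^2/16$.

The radius $r$ measures how many extra features can be controlled within one task. Test (T3) makes larger individual deviations too expensive. Test (T4) handles large deviations that the tasks make together.

## 3 Computational Theory

**Model Setup:** The tasks are independent and $y_k=X_k\beta_k^*+\epsilon_k$, where $\epsilon_k\sim N(0,\sigma^2I)$ is independent of $X_k$ and $\sigma>0$. The true pattern is $Z^*$, with supports $S_k^*$, and $h=s-|\bigcap_kS_k^*|$. We call
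$$\bar h=h+\sigma^2/\delta$$
the *effective heterogeneity*. It counts the unshared features that a competing solution can afford in each task.

**Assumption.**

1. The rows of $X_k$ are independent $N(0,\Sigma^{(k)})$ vectors, and $\Sigma^{(k)}$ has eigenvalues in $[1/M,M]$. The covariances are either known, or unknown and equal.
2. Each $\beta_k^*$ has exactly $s$ nonzero entries, all of magnitude at least $\beta_{\min}$, where $\beta_{\min}^2\ge\sigma^2/s$.
3. If $h\ge1$, then $\delta\le\beta_{\min}^2/(128M)$.

Assumption 2 permits a constant signal-to-noise ratio, and the coefficient values may be unrelated across tasks. Assumption 3 keeps the penalty from erasing true differences between supports.

When the covariances are known, we take $\Gamma_k=\Sigma^{(k)}$. Otherwise we take a matrix with eigenvalues in $[1/M,M]$ that is closest to $K^{-1}\sum_k\hat\Sigma_k$ in the entrywise maximum norm. This is a semidefinite program, and accuracy $(nK)^{-1/2}$ suffices.

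### 3.1 A General Certification Guarantee

**Theorem 1.** *The verifier runs in polynomial time.*

*(a) For arbitrary data, if it accepts, then $\hat Z$ is the unique optimal pattern of (2).*

*(b) Suppose Assumptions 1–3 hold and, for a fixed $\varepsilon>0$,*
$$K\ge s^{\varepsilon}K_\star\qquad\text{and}\qquad \bar h\le s^{-\varepsilon}\,n/s.\tag{4}$$
*Then it accepts $Z^*$ w.h.p.*

For a common support and $\delta=\infty$, the second condition is void. For $h\ge1$, conditions (4) and Assumption 3 together require $\beta_{\min}^2\gtrsim\sigma^2s^{1+\varepsilon}/n$.

**Remark 1.** The candidate may come from any heuristic. Polynomial-time support recovery under sparse eigenvalue conditions is well studied (for example, Zhang, 2013), but those results assume conditions that the algorithm does not check. Part (a) assumes nothing about the data.

### 3.2 Matching Lower Bounds

Let $\mathbb P$ be a law for the data. A set $Q\subseteq[p]$ consists of *noise features* if its columns have i.i.d. $N(0,1)$ entries in all tasks, independently of the remaining data $\mathcal D$.

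**Definition 1.** A statistic $f$ has *degree $D$* if, for each value of $\mathcal D$, it is a polynomial of degree at most $D$ in the columns of $Q$. A law $\mathbb P'$ is *$D$-quiet* if it gives $\mathcal D$ the same law as $\mathbb P$ does and
$$\big|\mathbb E'[f\mid\mathcal D]-\mathbb E[f\mid\mathcal D]\big|\le o(1)\sqrt{\operatorname{Var}(f\mid\mathcal D)}$$
uniformly over $\mathcal D$ and over statistics of degree $D$.

Such a statistic may depend arbitrarily on the outcomes, the relevant columns and the true pattern.

**Theorem 2.** *Fix $\varepsilon>0$ and suppose there are $q$ noise features. There is a constant $c>0$ such that the following hold.*

*(a) If $q\ge s^2/2$ and $K\le s^{-\varepsilon}K_\star$, there is an $s^c$-quiet law under which $\mathrm{OPT}=0$ almost surely, for every $\delta$.*

*(b) If $q\ge Ks^2/2$ and $\varepsilon<2-a$, there is an $s^c$-quiet law under which $\mathrm{OPT}\le\delta K\lceil s^{\varepsilon}n/s\rceil$ almost surely.*

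Let $v$ be the bound on OPT in either part. A solver that usually proves $\mathrm{OPT}>v$ under $\mathbb P$ distinguishes $\mathbb P$ from $\mathbb P'$, since it can never prove this under $\mathbb P'$. In particular, every statistic of degree $s^c$ with $f\ge1$ on $\{\mathrm{OPT}\le v\}$ has $\mathbb Ef^2\ge1-o(1)$. This excludes low-degree refutations in the sense of Kothari, Vempala, Wein and Xu (2023). For general polynomial-time algorithms, it is evidence of hardness and not a proof.

Following Behdin et al., we call the supports *regular* if each feature is used by no task, one task or all tasks.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $\Sigma^{(k)}=I$, the supports are regular, and $p\ge Ks^2$. Put $v_0=K(\sigma^2+\delta h)/2$. Then w.h.p. $Z^*$ is optimal and $\mathrm{OPT}\ge v_0$. Moreover:*

- *If (4) holds, this optimality is certified in polynomial time w.h.p.*
- *If $K\le s^{-\varepsilon}K_\star$ or $\bar h\ge s^\varepsilon n/s$, there is an $s^c$-quiet law under which $\mathrm{OPT}=o(v_0)$.*

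In this regime the two requirements cannot be traded against each other. Adding tasks does not compensate for effective heterogeneity above $n/s$.

**Remark 2.** For regular supports, Corollary 5 of Behdin et al. chooses $\delta=\sigma^2s\log p/(nh)$. Then $\sigma^2/\delta=nh/(s\log p)$. In the setting of Corollary 1, this choice lies at the boundary when $h=s^{o(1)}$, and on the hard side when $h$ is a power of $s$. Certification can thus call for more shrinkage of the supports than estimation does.

### 3.3 Prediction with Arbitrary Relevant Features

The same cycle averages can locate badly conditioned features. The next result does not use Assumptions 1–3.

**Theorem 3.** *Suppose all $\beta_k^*$ are supported in an unknown set $S$ with $|S|\le s$. Let the coefficients and the columns in $S$ be arbitrary and fixed. Let the other columns have i.i.d. $N(0,1)$ entries. If $K\ge s^\varepsilon K_\star$ for a fixed $\varepsilon>0$, then a polynomial-time algorithm, given $s$ and $\sigma$, returns vectors $\hat y_k$ such that w.h.p.*
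$$\frac1n\|\hat y_k-X_k\beta_k^*\|^2\lesssim\frac{\sigma^2s\log p}{n}$$
*for all but $o(K)$ tasks.*

**Remark 3.** Theorem 2(a) supplies the matching evidence when $p\ge s^2$ and $K\le s^{-\varepsilon}K_\star$. Apply it to independent standard Gaussian designs and outcomes. The quiet law built in its proof has designs as in Theorem 3, with $y_k=X_k\beta_k^*$ exactly. Now add unit noise to $y_k$ and try to predict $y_k$. Under $\mathbb P$, each entry retains conditional variance $1/2$. A predictor with error $o(1)$ on most tasks would therefore distinguish the two laws.

## 4 Discussion

Within the low-degree framework, we have located the number of tasks and the effective heterogeneity at which the Zbar estimator becomes certifiable. The jumps in $K_\star$ have a simple source. The eigenvalues of an $s\times s$ standard sample covariance lie within about $\sqrt{s/n}$ of one. They can absorb the effect of a zero eigenvalue on the $2m$th centered power sum when $s(s/n)^m\gg1$. The first even order at which they cannot is $2\ell$.

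Several restrictions remain. The planted coefficients have norm of order $\|y_k\|$, so our lower bounds do not cover a substantial ridge penalty or a tight big-M constraint. We do not treat dependent designs, unknown task-specific covariances, or the endpoints in (1). Finally, the verifier examines $p^{2\ell}$ cycles, so a practical version would need to avoid listing them.

## Supplement A: Proofs of Main Results

We use three standard facts.

- **(F1)** A polynomial $f$ of degree $D$ in independent standard Gaussians satisfies $\mathbb E\|\nabla f\|^2\le D\,\mathbb Ef^2$. It also satisfies $\|f\|_{L^m}\le(m-1)^{D/2}\|f\|_{L^2}$ for $m\ge2$. Hence, for fixed $D$, polynomially many such $f$ simultaneously obey $|f|\lesssim L^{D/2}\|f\|_{L^2}$ w.h.p.
- **(F2)** An $N\times m$ standard Gaussian matrix $Y$ satisfies $\big|\|Yu\|-\sqrt N\big|\le\sqrt m+t$ for all unit vectors $u$, with probability at least $1-2e^{-t^2/2}$.
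- **(F3)** (Markov's inequality for polynomials.) If $\psi$ has degree at most $d$, then $\|\psi'\|_\infty\le d^2\|\psi\|_\infty$, with norms taken on $[-1,1]$.

### A.1 Proof of Theorem 1

We begin with two deterministic lemmas.

**Lemma A.1.** *Suppose $\|G_{k,S_0}\|\le\phi$ for all $k$. For every $S$ with $|S|\le s$, at most $\rho K|S\setminus S_0|$ tasks have $\|G_{k,S\cup S_0}\|>2\phi$.*

*Proof.* Put $U=S\cup S_0$ and $t=|S\setminus S_0|$. For symmetric $G$, let
$$\tau(G)=\operatorname{tr}(G_U)^{2\ell}-\operatorname{tr}(G_{S_0})^{2\ell}=\sum_{\mathbf j\in U^{2\ell}\setminus S_0^{2\ell}}f_{\mathbf j}(G).$$
The matrix $G_{S_0}$ is a submatrix of $G_U$. After padding with zeros, it differs from $G_U$ by a matrix of rank at most $2t$. The decreasing singular values therefore satisfy $\varsigma_{i+2t}(G_U)\le\varsigma_i(G_{S_0})\le\varsigma_i(G_U)$. It follows that
$$0\le\|G_U\|^{2\ell}-\|G_{S_0}\|^{2\ell}\le\tau(G)\le2t\|G_U\|^{2\ell}.$$

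The upper bound, applied to $W-\Gamma_k$, shows that the sum of $m_{\mathbf j}(\Gamma_k)$ over these tuples is at most $2tB(s/n)^\ell$. There are at most $2\ell t(2s)^{2\ell-1}$ tuples. Hence $\sum_k\tau(G_k)\le\phi^{2\ell}\rho Kt$. By the lower bound, all terms are nonnegative and each task in question contributes at least $\phi^{2\ell}$. ∎

For a feasible pattern $Z$, put $t_k=|\hat S_k\setminus S_k|$. Since $|S_k|\le|\hat S_k|$, we have $|S_k\setminus\hat S_k|\le t_k$. Call task $k$ *good* if $\hat\Sigma_k$ restricted to $S_k\cup\hat S_k$ has smallest eigenvalue at least $\phi$. Put $\lambda=\phi b^2/2$.

**Lemma A.2.** *If $\gamma\le\phi b/4$, every good task satisfies $R_k(S_k)-R_k(\hat S_k)\ge\lambda t_k$.*

*Proof.* Let $\beta$ be supported in $S_k$ and put $\Delta=\beta-\hat\beta_k$. Then $\|\Delta\|\ge b\sqrt{t_k}$. The residual of $\hat\beta_k$ is orthogonal to the columns in $\hat S_k$. Therefore
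$$\frac1n\|y_k-X_k\beta\|^2-R_k(\hat S_k)\ge\phi\|\Delta\|^2-2\gamma\sqrt{t_k}\|\Delta\|\ge\frac\phi2\|\Delta\|^2\ge\lambda t_k.\qquad∎$$

**Proof of Theorem 1(a).** Suppose the verifier accepts and $\Phi(Z)\le\Phi(\hat Z)$. We show that $Z=\hat Z$. When $\delta=\infty$, all $S_k$ coincide and the penalty terms below are absent.

*Step 1: a central support.* Since $V(\hat Z)\le Kh$, we have $V(Z)\le K(h+R/\delta)\le Kr/16$. By (3), one of the supports of $Z$, call it $S$, satisfies $\sum_k|S_k\triangle S|\le Kr/8$. Call a task *close* if $|S_k\triangle S|\le r/2$, and *far* if $|S_k\triangle S|>r$. At least $3K/4$ tasks are close.

*Step 2: splitting the objective.* We have $|\hat S_k\triangle\hat S_l|\le2h$ and $|S_k\triangle\hat S_k|\le2t_k$. So every pair satisfies
$$|S_k\triangle S_l|-|\hat S_k\triangle\hat S_l|\ge-2\min(h,t_k)-2\min(h,t_l).\tag{5}$$
If one task is far and the other is close, the left side is at least $r/2-2h\ge3r/8$. Summing over pairs gives $\Phi(Z)-\Phi(\hat Z)\ge\sum_ke_k$, where
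$$e_k=R_k(S_k)-R_k(\hat S_k)-2\delta\min(h,t_k)+\frac{\delta r}4\mathbf 1\{k\text{ is far}\}.$$
Every task has $e_k\ge-R-2\delta h$. Far tasks have $e_k>0$ by (T3). Good tasks have $e_k\ge\lambda t_k/2$ by Lemma A.2 and (T2).

*Step 3: counting good tasks.* Suppose $U\subseteq U'$, $|U'|\le3s$ and $|U'\setminus U|\le6r$. At most $36sr$ entries of $G_{k,U'}$ lie outside $G_{k,U}$. Bounding them in Frobenius norm gives
$$\|G_{k,U'}\|\le\|G_{k,U}\|+6\mu\sqrt{sr}=\|G_{k,U}\|+\phi.\tag{6}$$
We use this with $U'=U\cup S_k\cup\hat S_k$. Since $\Gamma_k\succeq4\phi I$, the task is good whenever $\|G_{k,U'}\|\le3\phi$. Let $t=|S\setminus S_0|$.

If $t\le4r$, take $U=S_0$. A task that is not far has $|U'\setminus U|\le t+r+h\le6r$, so it is good by (T1). Thus all $e_k$ are nonnegative. Their sum is at most zero, so no task is far and every $t_k$ vanishes. Hence $Z=\hat Z$.

If $t>4r$, take $U=S\cup S_0$. By Lemma A.1 and (6), at most $\rho Kt\le K/4$ tasks are neither far nor good. So at least $K/2$ tasks are close and good. Each of them has $t_k\ge|S_k\setminus\hat S_k|\ge t-r/2-h\ge t/2$. By (T4),
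$$\sum_ke_k\ge Kt\Big[\frac\lambda8-\rho(R+2\delta h)\Big]>0,$$
which is a contradiction. ∎

**Proof of Theorem 1(b).** All bounds below hold simultaneously w.h.p. By Bernstein's inequality, the entries of $\hat\Sigma_k-\Sigma^{(k)}$ are $O(\sqrt{L/n})$. Applied to the pooled sample in the unknown case, it also shows that the entries of $\Gamma_k-\Sigma^{(k)}$ are $O(\sqrt{L/(nK)})$. So $r\gtrsim n/(sL)$. By (F2) and $K\ge s^\varepsilon K_\star$,
$$\|G_{k,S_0}\|\lesssim\sqrt{s/n}+s\sqrt{L/(nK)}=o(1).$$

Given the designs, the least squares errors and residual correlations are Gaussian. Hence $R\le2\sigma^2$, and both $\gamma$ and $\|\hat\beta_k-\beta_k^*\|_\infty$ are $O(\sigma\sqrt{L/n})=o(\beta_{\min})$. Thus $b\ge\beta_{\min}/2$. Tests (T1)–(T3) now follow from Assumption 3 and (4).

It remains to bound $\eta$. First suppose $\Gamma_k=\Sigma^{(k)}$. Hölder's inequality and (F1) give $\|f_{\mathbf j}(G_k)\|_{L^2}\lesssim n^{-\ell}$. By independence, the centered average over tasks has $L^2$ norm $O(n^{-\ell}K^{-1/2})$. It has degree $4\ell$, so (F1) gives
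$$\eta\lesssim L^{2\ell}n^{-\ell}K^{-1/2}.\tag{7}$$

Replacing $\Sigma^{(k)}$ by the estimated $\Gamma_k$ changes $f_{\mathbf j}(G_k)$ by $O((L/n)^\ell K^{-1/2})$. To control $m_{\mathbf j}$, expand each of its $2\ell$ factors as an average over rows. Only terms in which no row occurs exactly once survive, and there are $O(n^\ell)$ of them. Each is $n^{-2\ell}$ times one of finitely many polynomials in the entries of $\Gamma$. So $m_{\mathbf j}$ is $O(n^{-\ell})$-Lipschitz in those entries, and (7) persists.

Consequently,
$$\rho s\lesssim s^{1-\ell(a-1)}+L^{2\ell}\sqrt{K_\star/K}=o(1).$$
Assumptions 2 and 3 give $R+2\delta h\lesssim s\beta_{\min}^2$, so (T4) holds. ∎

### A.2 Proof of Theorem 2

Condition on $\mathcal D$ and put $N=n-1$. In each task, rotate the rows so that $y_k$ is a multiple of the first coordinate vector. The noise columns then consist of a first row $\xi_k$ and a matrix $Y_k\in\mathbb R^{N\times q}$.

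We leave $\xi_k$ standard Gaussian and independent, and change only the law of the $Y_k$. If $Y_k$ has a nonzero null vector $u$, then $\xi_k^\top u\ne0$ almost surely. So **$y_k$ is fitted exactly by the columns in the support of $u$.**

Let $H_\alpha$ denote the orthonormal products of Hermite polynomials in the entries of the $Y_k$. By Cauchy–Schwarz, $\mathbb P'$ is $D$-quiet if
$$\mathcal A:=\sum_{1\le|\alpha|\le D}(\mathbb E'H_\alpha)^2=o(1).$$

**Lemma A.3.** *Let $Q_1\subseteq Q$, and draw $S$ uniformly among the subsets of $Q_1$ of a fixed size at most $s$. Given $S$, draw the $Y_k$ independently from a law $\nu_S$. Suppose the family $\nu_S$ is equivariant under permutations of $Q_1$. Suppose also that, under $\nu_S$, the columns in $Q_1\setminus S$ are i.i.d. standard Gaussian and independent of the rest.*

*For $U\subseteq S$, sum $(\mathbb E_{\nu_S}H_\alpha)^2$ over the single-task indices with $1\le|\alpha|\le D$ that involve no column of $Q_1\setminus U$. Let $\omega$ bound this sum whenever $|U|\le D$. Then*
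$$\mathcal A\le e^{s^2/|Q_1|}\,(e^{K\omega}-1).$$

*Proof.* Group the indices $\alpha=(\alpha_1,\dots,\alpha_K)$ by the set $U$ of columns of $Q_1$ that they involve. Given $S$, the mean of $H_\alpha$ vanishes unless $U\subseteq S$. In that case it equals $\prod_k\mathbb E_{\nu_S}H_{\alpha_k}$, which does not depend on $S$. The group therefore contributes at most $(s/|Q_1|)^{2|U|}((1+\omega)^K-1)$. Summing over $U$ proves the claim. ∎

We next construct the law for part (a). Let $Y$ be a standard Gaussian $N\times s$ matrix with singular values $\varsigma_i$. Put
$$\theta=\sqrt{N/s},\qquad g_i=\frac{\varsigma_i^2-N}{\sqrt{Ns}},\qquad P_m=\sum_{i=1}^sg_i^m.$$
A zero singular value corresponds to $g_i=-\theta$. Let $\kappa=\min\{1/8,(a-1)/4\}$. Let $\mathcal G$ be the event that all $|g_i|\le3$ and that every interval $I\subseteq[-1,1]$ with $|I|\ge s^{-\kappa}$ contains at least $s|I|/20$ of the $g_i$.

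**Lemma A.4.** *For large $s$, $\mathbb P(\mathcal G^c)\le e^{-\sqrt s/3}$.*

*Proof.* The singular values of $Y$ have the law of those of an $s\times s$ bidiagonal matrix with independent diagonal entries $\chi_{N-i+1}$ and off-diagonal entries $\chi_{s-i}$ (Silverstein, 1985). With probability at least $1-4se^{-\sqrt s/2}$, each entry $\chi_m$ is within $s^{1/4}+1$ of $\sqrt m$. On this event, the $g_i$ are the eigenvalues of a tridiagonal matrix within $O(\theta^{-1}+s^{-1/4})=o(s^{-\kappa})$ of $J$ in operator norm. Here $J$ has zero diagonal and off-diagonal entries $\sqrt{1-i/s}$, so $\|J\|\le2$.

Cut the first half of $J$ into blocks of size $m=\lfloor s^{1/4}\rfloor$. Removing the links between blocks is a perturbation of rank $O(s^{3/4})$. Making the off-diagonal entries constant within each block costs $O(s^{-3/4})$ in norm. A block then has eigenvalues $2x\cos(\pi i/(m+1))$, $i\in[m]$, for some $x\in[2^{-1/2},1]$. These extend beyond $\pm1$ and have gaps at most $2\pi/m$.

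By interlacing and Weyl's inequality, $I$ therefore contains at least $s|I|/(4\pi)-o(s^{1-\kappa})$ of the $g_i$. ∎

Let $\psi$ have degree at most $d$, where $1\le d\le s^{\kappa/3}$. By (F3), $|\psi|\ge\|\psi\|_\infty/2$ on some subinterval of $[-1,1]$ of length $1/(2d^2)$. So on $\mathcal G$,
$$\frac1s\sum_i\psi(g_i)^2\ge\frac{\|\psi\|_\infty^2}{200d^2}.\tag{8}$$
For large $s$, this remains true if any two of the $g_i$ are omitted.

Call a function or law *invariant* if it is unchanged by orthogonal transformations of the rows and of the columns. An invariant polynomial of degree at most $2d$ is a symmetric polynomial of degree at most $d$ in the $\varsigma_i^2$. It can thus be written as $F(P_1,\dots,P_d)$, where $F$ has weight at most $d$ when $P_m$ is given weight $m$.

**Lemma A.5.** *If $F$ has weight at most $d\le s^{\kappa/3}$, then $\|\partial_mF\|_{L^2}\le(26d^2)^m\|F\|_{L^2}$ for all $m\le d$.*

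*Proof.* Let $f(Y)=F(P_1,\dots,P_d)$ and $\psi(x)=\sum_mm(\partial_mF)x^{m-1}$. The derivative of $f$ with respect to $\varsigma_i$ is $2\varsigma_i\psi(g_i)/\sqrt{Ns}$. These are derivatives along orthonormal directions. On $\mathcal G$, we have $2\varsigma_i\ge\sqrt N$, so (8) gives
$$\|\nabla f\|^2\ge\frac{\|\psi\|_\infty^2}{200d^2}.$$
By (F3), $|\partial_mF|\le|\psi^{(m-1)}(0)|\le d^{2m-2}\|\psi\|_\infty$. Since $f$ has degree at most $2d$, (F1) yields
$$\mathbb E[(\partial_mF)^2\mathbf 1_{\mathcal G}]\le400\,d^{4m-1}\|F\|_{L^2}^2.$$
On the complement, Cauchy–Schwarz and (F1) give
$$\mathbb E[(\partial_mF)^2\mathbf 1_{\mathcal G^c}]\le9^d\,\mathbb P(\mathcal G^c)^{1/2}\|\partial_mF\|_{L^2}^2\le\tfrac12\|\partial_mF\|_{L^2}^2.$$
Adding the two bounds proves the lemma. ∎

**Lemma A.6.** *There is an invariant law $\nu$ on $N\times s$ matrices of rank less than $s$ such that $c_d:=\sum_{|\alpha|=2d}(\mathbb E_\nu H_\alpha)^2$ satisfies*
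$$c_d\le4e^{-\sqrt s/3}\quad(1\le d<2\ell),\qquad c_d\le(Cd^4N/s)^d\quad(2\ell\le d\le s^{\kappa/3}).$$
*Hermite coefficients of odd degree vanish.*

*Proof.* Draw $Y$ conditionally on $\mathcal G$. Keep its singular vectors, and replace the $g_i$ by
$$g_1'=-\theta,\qquad g_2'=\theta,\qquad g_i'=g_i+\sum_{j=0}^{2\ell-2}x_jg_i^j\quad(i\ge3).$$

We choose $x\in\mathbb R^{2\ell-1}$ so that $P_1,\dots,P_{2\ell-1}$ are unchanged. Writing $\Psi_m(x)=s^{-1}\sum_{i\ge3}(g_i')^m$, we must solve
$$\Psi_m(x)-\Psi_m(0)=\frac{g_1^m+g_2^m-\theta^m-(-\theta)^m}{s},\qquad 1\le m\le2\ell-1.$$
Odd powers of $\theta$ cancel. So the right side is $O(\theta^{2\ell-2}/s)$, which is $o(1)$ because $(\ell-1)(a-1)<1$.

The Jacobian at zero has entries $m\,s^{-1}\sum_{i\ge3}g_i^{m-1+j}$. Up to the row factors $m$, this is a moment matrix whose smallest eigenvalue is bounded below, by (8). The second derivatives of $\Psi$ are uniformly bounded near zero. The inverse function theorem therefore gives a unique small solution, with $\|x\|\lesssim\theta^{2\ell-2}/s$. In particular, $|g_i'|\le4<\theta$ for $i\ge3$. This defines an invariant law on singular matrices. Invariance under $Y\mapsto-Y$ removes the odd degrees.

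Let $\Delta_m$ be the change in $P_m$. It is zero for $m<2\ell$. For $m\ge2\ell$,
$$|\Delta_m|\le2\theta^m+2\cdot3^m+Cm4^m s\|x\|\le(C\theta)^m.$$
The polynomial $\Lambda_d=\sum_{|\alpha|=2d}(\mathbb E_\nu H_\alpha)H_\alpha$ is invariant, so $\Lambda_d=F(P)$ with $F$ of weight at most $d$. It satisfies
$$\|F\|_{L^2}^2=c_d=\mathbb E_\nu\Lambda_d=\mathbb E[F(P+\Delta)\mid\mathcal G].$$

If $d<2\ell$, then $F(P+\Delta)=F(P)$, which has unconditional mean zero. Hence $c_d\le2\sqrt{c_d\,\mathbb P(\mathcal G^c)}$, which gives the first bound.

In general, use the finite Taylor expansion $F(P+\Delta)=\sum_{\mathbf m}\Delta^{\mathbf m}\partial^{\mathbf m}F(P)/\mathbf m!$. Only multi-indices of weight at most $d$ occur, and there are at most $2^d$ of them. By repeated use of Lemma A.5, each term has mean absolute value at most $(Cd^2\theta)^d\sqrt{c_d}$ on $\mathcal G$. Hence $\sqrt{c_d}\le(C'd^2\theta)^d$, which is the second bound. ∎

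The last lemma shows that little of this Hermite mass sits on any small set of columns.

**Lemma A.7.** *Let $d^2\le s/3$. For any invariant law, the indices that involve only a given set of $m$ columns contribute at most $2((m+2d)/s)^dc_d$ to $c_d$.*

*Proof.* Identify the Hermite polynomials of degree $2d$ with symmetric tensors in $(\mathbb R^N\otimes\mathbb R^s)^{\otimes2d}$, in the usual equivariant and isometric way. Restricting to $m$ columns applies a coordinate projection in each factor $\mathbb R^s$.

Fix all row indices of the tensor of $\Lambda_d$. What remains is an $O(s)$-invariant tensor in $(\mathbb R^s)^{\otimes2d}$. By the first fundamental theorem for the orthogonal group, it is a linear combination of products of Kronecker deltas, indexed by the pairings of $[2d]$.

In dimension $m$, the Gram matrix of these pairing tensors has nonnegative entries and diagonal $m^d$. By Wick's formula, its row sums equal $m(m+2)\cdots(m+2d-2)$. Its norm is thus at most $(m+2d)^d$. In dimension $s$, diagonal dominance shows that its smallest eigenvalue is at least $s^d(2-e^{d^2/s})\ge s^d/2$. Comparing the two quadratic forms and summing over row indices proves the claim. ∎

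**Proof of Theorem 2(a).** Take $Q_1=Q$ and $|S|=s$. In each task, draw the columns of $Y_k$ in $S$ from $\nu$. All tasks are fitted exactly on the common support $S$, so $\mathrm{OPT}=0$.

Let $D=s^c$ with $c=\min\{\kappa/3,\varepsilon/(20\ell)\}$. By Lemmas A.6 and A.7,
$$\omega\le\sum_{1\le d\le D/2}2c_d(2D/s)^d\lesssim e^{-\sqrt s/3}+\sum_{d\ge2\ell}\Big(\frac{CD^5n}{s^2}\Big)^d.$$
The hypothesis gives $K_\star\ge s^\varepsilon$, so $n/s^2\le s^{-\varepsilon/(2\ell)}$ and the ratio of this series is $o(1)$. Hence
$$K\omega\lesssim Ke^{-\sqrt s/3}+D^{10\ell}K/K_\star=o(1).$$
Lemma A.3 completes the proof. ∎

**Proof of Theorem 2(b).** Put $w=\lceil s^\varepsilon n/s\rceil=o(s)$ and split $Q$ into halves $Q_1,Q_2$. Draw a common set $S\subseteq Q_1$ of size $s-w$. Independently in each task, draw a uniform $w$-subset $A_k\subseteq Q_2$, and uniform unit vectors $u$ and $v$ supported on $S$ and $A_k$ respectively.

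Draw the rows of $Y_k$ independently from $N(0,I+uv^\top+vu^\top)$. Then $Y_k(u-v)=0$. So the supports $S\cup A_k$ fit exactly, and their penalty is at most $\delta Kw$.

Fix $U\subseteq S$ with $|U|\le D$, and let $u_U$ be the restriction of $u$ to $U$. Given $u$ and $v$, the Hermite coefficients on the columns $U\cup Q_2$ have generating function
$$\sum_\alpha\frac{\mathbb E[H_\alpha\mid u,v]}{\sqrt{\alpha!}}\,\zeta^\alpha=\exp\Big(\sum_{i=1}^N\langle u_U,\zeta_i\rangle\langle v,\zeta_i\rangle\Big).$$
Let $(u',v')$ be an independent copy of $(u,v)$ given $S$. Expanding the exponential shows that the squared coefficients of degree $2d$ sum to
$$\binom{N+d-1}{d}\,\mathbb E\langle u_U,u_U'\rangle^d\;\mathbb E\langle v,v'\rangle^d.$$

This vanishes for odd $d$. For even $d$, a coordinate of a uniform unit vector in $\mathbb R^m$ has $d$th moment at most $(d/m)^{d/2}$. Minkowski's inequality then gives
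$$\mathbb E\langle u_U,u_U'\rangle^d\le(2Dd/s)^d,\qquad \mathbb E\langle v,v'\rangle^d\le(d/w)^d\,\mathbb E|A_k\cap A_k'|^d.$$
The $i$th factorial moment of $|A_k\cap A_k'|$ is at most $(w^2/|Q_2|)^i$, and $w^2\le|Q_2|$. So its $d$th moment is at most $d^dw^2/|Q_2|$. With $D=s^{\varepsilon/8}$, we obtain
$$K\omega\le\frac{Kw^2}{|Q_2|}\sum_{d\ge2}\Big(\frac{2ND^4}{sw}\Big)^d\lesssim s^{-\varepsilon}.$$
Lemma A.3 completes the proof. ∎

### A.3 Proof of Corollary 1

We have $n\gg s\log p$. By (F2) and a union bound, w.h.p. every task is good for every feasible $Z$. The bounds on $b$ and $\gamma$ in the proof of Theorem 1(b) did not use (4). Lemma A.2, inequality (5) and Assumption 3 therefore give
$$\Phi(Z)-\Phi(Z^*)\ge\frac\lambda2\sum_kt_k.$$
So $Z^*$ is optimal. W.h.p. $R_k(S_k^*)\ge\sigma^2/2$ for all $k$. Regularity gives $V(Z^*)=(K-1)h\ge Kh/2$, since $h=0$ when $K=1$. Hence $\mathrm{OPT}\ge v_0$.

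The first bullet is Theorem 1. For the second, there are at least $p-Ks\ge Ks^2/2$ noise features. If $K\le s^{-\varepsilon}K_\star$, apply Theorem 2(a). Otherwise $\bar h\ge s^\varepsilon n/s$, so $\delta$ is finite and $v_0=\delta K\bar h/2$. Apply Theorem 2(b) with exponent $\min\{\varepsilon,2-a\}/2$. ∎

### A.4 Proof of Theorem 3

**The algorithm.** Put $N=n-s$ and start with $T=\emptyset$. At each stage, use a fixed rule depending only on the columns in $T$ to choose $O_k\in\mathbb R^{N\times n}$ with orthonormal rows orthogonal to those columns. Let $Y_k$ consist of the columns of $O_kX_k$ outside $T$, and put $G_k=Y_k^\top Y_k/N-I$.

For a tuple $\mathbf j$ and a set $U$ of its indices, define the Hoeffding component
$$f_{\mathbf j,U}(Y_k)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,\mathsf E_{U'}f_{\mathbf j}(G_k).$$
Here $\mathsf E_{U'}$ keeps the columns in $U'$ and integrates all others against the standard Gaussian law. These components can be computed in polynomial time and sum to $f_{\mathbf j}(G_k)$. The component $f_{\mathbf j,U}$ depends only on the columns in $U$, and it has mean zero in each of them.

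With $C_0$ a large constant, run the following tests in a fixed order, all of type 1 first and all of type 3 last.

1. Flag $\{j\}$ if $|G_{k,jj}|>C_0\sqrt{L/n}$ for some $k$.
2. Flag $\{i,j\}$ if $|G_{k,ij}|>C_0\sqrt{L/n}$ for some $k$.
3. Flag a nonempty $U$ if $|K^{-1}\sum_kf_{\mathbf j,U}(Y_k)|>\eta_0:=L^{4\ell}n^{-\ell}K^{-1/2}$ for some $\mathbf j$.

Add the first flagged set to $T$ and begin a new stage, aborting if $|T|>s$. When nothing is flagged, compute the Lasso estimate $\tilde\beta_k$ from $(Y_k,O_ky_k)$, with penalty a large constant times $\sigma\sqrt{\log p/N}$. Return
$$\hat y_k=(I-O_k^\top O_k)y_k+O_k^\top Y_k\tilde\beta_k.$$

**Only relevant features are flagged.** Consider the auxiliary run that performs only those tests whose flagged set lies in $S$. It depends only on the fixed relevant columns, and it has at most $s+1$ stages. At each of them, the noise columns of the $Y_k$ are independent standard Gaussians. We show that w.h.p. no omitted test is the first to fire at any of these stages.

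For type 1, this is chi-square concentration. If no type 1 test fires, the relevant columns of $Y_k$ have squared norm at most $2N$. Gaussian tails then handle type 2.

If no test of type 1 or 2 fires, all entries of $G_k$ between relevant columns are $O(\sqrt{L/n})$. Jensen's and Hölder's inequalities then give $\|f_{\mathbf j,U}(Y_k)\|_{L^2}\lesssim(L/n)^\ell$. For $U\not\subseteq S$, these variables are centered and independent across tasks. By (F1), their average is $O(L^{3\ell}n^{-\ell}K^{-1/2})$, which is less than $\eta_0$.

So w.h.p. the actual run coincides with the auxiliary run.

**The remaining features are well conditioned.** At termination, every average $K^{-1}\sum_kf_{\mathbf j}(G_k)$ is within $4^\ell\eta_0$ of its Gaussian mean. Summing over tuples in $S\setminus T$ gives
$$\frac1K\sum_k\operatorname{tr}(G_{k,S\setminus T})^{2\ell}\lesssim s(s/n)^\ell+s^{2\ell}\eta_0=o(1).$$
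Hence $\|G_{k,S\setminus T}\|\le1/10$ for all but $o(K)$ tasks.

Fix such a task and any set of at most $3s$ noise columns. By (F2) and a union bound, their block of $G_k$ and their cross block with $S\setminus T$ both have norm $O(\sqrt{sL/n})$. So every principal submatrix of $Y_k^\top Y_k/N$ of order at most $3s$ has eigenvalues in $[4/5,6/5]$.

**Prediction.** Under this eigenvalue bound, the Lasso in an $s$-sparse model with $N(0,\sigma^2I)$ noise has squared prediction error $O(\sigma^2s\log p)$. The failure probability is at most any prescribed power of $1/p$ (Bickel, Ritov and Tsybakov, 2009, Lemma 4.1 and Theorem 7.2). This applies here because
$$O_ky_k=Y_k\beta^*_{k,T^c}+O_k\epsilon_k$$
and $O_k$ does not depend on the noise. Finally,
$$\|\hat y_k-X_k\beta_k^*\|^2=\|(I-O_k^\top O_k)\epsilon_k\|^2+\|Y_k(\tilde\beta_k-\beta^*_{k,T^c})\|^2.$$
The first term has law $\sigma^2\chi^2_s$, so it is $O(\sigma^2s)$ in all tasks w.h.p. This completes the proof. ∎
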